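\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\h}{\bar{\mathsf{h}}}
\newcommand{\hatS}{\widehat{S}}
\newcommand{\Smem}{\mathsf{S}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\kin}{k^{\mathrm{in}}}
\newcommand{\kout}{k^{\mathrm{out}}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\PPP}{\texttt{3P-SPIDER}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{A\!\!}

\title{A short proof of the convergence bound of \PPP\\ for non-convex composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

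\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Fort and Moulines (2023). That theorem is an explicit bound in expectation for \PPP, a variance-reduced Variable Metric Forward-Backward algorithm whose forward operator is computed with errors, possibly random and biased. The original proof goes through eleven auxiliary statements. Ours uses two elementary one-step inequalities and one Lyapunov function. It gives the same right-hand side, with a larger left-hand side and under a weaker condition on the step sizes. Changing the weights of the Lyapunov function also shows that biased approximations do not require decreasing step sizes.
\end{abstract}

\section{Introduction}
Many large scale learning problems lead to an inclusion
\begin{equation}\label{eq:problem}
0\in\frac1n\sum_{i=1}^n G_i(s)+\partial g(s),\qquad s\in\R^q,
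\end{equation}
where the mean of the $G_i$'s is the gradient of a smooth non-convex function $W$, and $g$ is a convex penalty. In applications such as the Expectation Maximization algorithm, three difficulties come together: only preconditioned versions of the $G_i$'s are available, these must be approximated, and $n$ is too large for a full pass at each iteration. \citet{FM23} designed \PPP\ for this situation, building on the recursive estimator of \citet{sarah} and \citet{spider}. Their main result, Theorem~4.1, bounds a cumulated measure of non-stationarity and displays the cost of each source of error.

Short analyses of this estimator exist for the Euclidean metric and exact component gradients: see \citet{spiderboost} and \citet{LL22} for composite problems, and \citet{Li21} for $g=0$. With a preconditioned field, \citet{FM21} treat unbiased Monte Carlo errors, and \citet{DFMW} treat a scheme with no proximal step. None of these results contains Theorem~4.1. The only proof of it that we know is the original one, which rests on Lemma~6.1, on the ten statements 7.1 to 7.10, and on Appendix~C.3 of \citet{FM23}.

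\bigskip

The first contribution of this paper is a much shorter proof, of a slightly stronger statement (Theorem~\ref{theo:main}). The savings have three sources.

\textit{(i)} The squared distance between consecutive iterates appears both in the Taylor bound for $W$ and in the variance of the estimator. The original proof splits it into the two criteria to be controlled, and then tracks both through every estimate. We never split it: the proximal step supplies this square with a favorable sign, and it absorbs both occurrences.

\textit{(ii)} The mini-batch noise and the approximation noise are treated as one centered variable. A single second moment computation replaces the separate studies of the bias, of two variances and of their cross term.

\textit{(iii)} The error of the estimator is part of the Lyapunov function, with a weight proportional to the number of inner iterations left. No recursion is unrolled, no sums are exchanged and no free parameter is tuned.

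The techniques have precedents. Lemma~\ref{lem:error} is the recursion of \citet{sarah} and \citet{spider} with errors added. Its consequence \eqref{eq:error2}, and the use of $x\le 1+x^2$ to derive it, correspond to \citet[Proposition~7.5]{FM23}. Lemma~\ref{lem:descent} compares the exact and the perturbed proximal points, as do \citet{reddi} and \citet{LL18}. It is a variable metric variant of \citet[Lemma~2.2]{LNT}, which in addition retains the distance between these two points. Adding the squared error of the estimator to the objective is the method used for \texttt{PAGE} \citep{page,Li21}. Weights vanishing at the end of an epoch occur in \citet{reddi}, and linearly decreasing ones in \citet{zhang} and \citet{tiwari}. What we add is an arrangement of these ideas that yields the whole theorem, with its constants.

\bigskip

The second contribution is a by-product. When the approximations have a nonzero mean bias, Theorem~4.1 requires step sizes that decrease along each inner loop. Proposition~\ref{prop:constant} gives a bound for a constant step size, in which the bias enters only through its square.

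\bigskip

Section~\ref{sec:algo} recalls the algorithm, Section~\ref{sec:theory} states the results and Section~\ref{sec:proof} proves them. Appendix~\ref{app:A4} comments on one assumption and is not used in the proofs. Statement numbers of \citet{FM23} are those of the arXiv version.

\bigskip

\noindent{\bf Notations.} We write $[n]\eqdef\{0,\dots,n\}$ and $[n]^\star\eqdef\{1,\dots,n\}$. The Euclidean scalar product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a symmetric positive definite matrix $B$, $\langle x,y\rangle_B\eqdef\langle Bx,y\rangle$ and $\|x\|_B^2\eqdef\langle x,x\rangle_B$. The variance of a random vector $X$ is $\E[\|X-\E[X]\|^2]$.

\section{The \PPP\ algorithm}\label{sec:algo}
The backward step requires the following condition.
\begin{assumption}\label{A:g}
The function $g:\R^q\to(-\infty,+\infty]$ is convex and lower semicontinuous, and its domain $\Sset\eqdef\{g<+\infty\}$ is not empty.
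\end{assumption}
For $\gamma>0$ and $B$ positive definite, $\prox^B_{\gamma g}(y)$ is the unique minimizer of the strongly convex function $\gamma g+\frac12\|\cdot-y\|_B^2$. It lies in $\Sset$.

As in \citet[Section~4]{FM23}, the metric is a function of the current iterate. Each $s\in\Sset$ comes with a positive definite matrix $\B(s)$, and the preconditioned forward operators are
\[
\h_i(s)\eqdef-\B(s)^{-1}G_i(s),\qquad \h(s)\eqdef\frac1n\sum_{i=1}^n\h_i(s).
\]
The method is Algorithm~\ref{algo}. The way $\Smem_{t,0}$ and the $\delta_{t,k,j}$'s are computed is left open, since the analysis depends only on their errors.

\begin{algorithm}[ht]
\caption{\PPP\ \citep{FM23}}\label{algo}
\begin{algorithmic}[1]
\Require $\hatS_{1,0}\in\Sset$; deterministic positive integers $\kout$, $\kin_t$, $\bb$ and deterministic step sizes $\gamma_{t,k}>0$, for $t\in[\kout]^\star$ and $k\in[\kin_t]$.
\For{$t=1,\dots,\kout$}
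\State Set $\hatS_{t,-1}=\hatS_{t,0}$ and compute an estimate $\Smem_{t,0}$ of $\h(\hatS_{t,0})$.
\For{$k=1,\dots,\kin_t$}
\State Draw $\mathcal B_{t,k}=(I_1,\dots,I_\bb)$ uniformly from $[n]^\star$, with or without replacement.
\State For $j\in[\bb]^\star$, compute an estimate $\delta_{t,k,j}$ of $\h_{I_j}(\hatS_{t,k-1})-\h_{I_j}(\hatS_{t,k-2})$.
\State $\Smem_{t,k}=\Smem_{t,k-1}+\bb^{-1}\sum_{j=1}^{\bb}\delta_{t,k,j}$
\State $\hatS_{t,k}=\prox^{\B(\hatS_{t,k-1})}_{\gamma_{t,k}g}\big(\hatS_{t,k-1}+\gamma_{t,k}\Smem_{t,k}\big)$
\EndFor
\State $\hatS_{t+1,0}=\hatS_{t,\kin_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\F_{t,k}$ be the $\sigma$-field generated by the run up to and including the computation of $\Smem_{t,k}$. The batch $\mathcal B_{t,k}$ is drawn independently of $\F_{t,k-1}$. The errors are
\[
\mathcal E_t\eqdef\Smem_{t,0}-\h(\hatS_{t,0}),\qquad
\xi_{t,k,j}\eqdef\delta_{t,k,j}-\h_{I_j}(\hatS_{t,k-1})+\h_{I_j}(\hatS_{t,k-2}).
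\]

\section{Non-asymptotic convergence analysis}\label{sec:theory}
With the exact field, iteration $(t,k)$ would return the point
\[
p_{t,k}\eqdef\prox^{\B(\hatS_{t,k-1})}_{\gamma_{t,k}g}\big(\hatS_{t,k-1}+\gamma_{t,k}\h(\hatS_{t,k-1})\big).
\]
The two criteria to be controlled are
\[
\Delta^\star_{t,k}\eqdef\frac{\|p_{t,k}-\hatS_{t,k-1}\|^2_{\B(\hatS_{t,k-1})}}{\gamma_{t,k}^2},
\qquad
\mathcal D^\star_{t,k}\eqdef\frac{\|\hatS_{t,k}-p_{t,k}\|^2_{\B(\hatS_{t,k-1})}}{\gamma_{t,k}^2}.
\]
The first vanishes exactly when $\hatS_{t,k-1}$ solves \eqref{eq:problem}. The second measures the gap between the actual update and the exact one. The assumptions are those of \citet{FM23}.

\begin{assumption}\label{A:lip}
Each $\h_i$ is $L_i$-Lipschitz on $\Sset$. We write $L\eqdef(n^{-1}\sum_{i=1}^nL_i^2)^{1/2}$.
\end{assumption}

\begin{assumption}\label{A:W}
On $\Sset$, $n^{-1}\sum_{i=1}^nG_i$ is the gradient of a continuously differentiable function $W$, and this gradient is $L_{\dot W}$-Lipschitz. The eigenvalues of the matrices $\B(s)$, $s\in\Sset$, lie in an interval $[v_{\min},v_{\max}]\subset(0,+\infty)$.
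\end{assumption}

\begin{assumption}\label{A:err}
There are constants $C_b,C_v,C_{vb}\ge0$ and deterministic positive numbers $m_{t,k}$, $M_{t,k}$, $\bar M_{t,k}$, non-decreasing in $k\ge1$, such that the following holds for all $t\in[\kout]^\star$ and $k\in[\kin_t]^\star$.
\begin{enumerate}
\item[a)] Given $\F_{t,k-1}$ and $\mathcal B_{t,k}$, the errors $\xi_{t,k,j}$, $j\in[\bb]^\star$, are independent, with means $\mu_{t,k,I_j}$ and variances $\sigma^2_{t,k,I_j}$. Here $\mu_{t,k,i}$ and $\sigma^2_{t,k,i}$, the bias and the variance for example $i\in[n]^\star$, are $\F_{t,k-1}$-measurable.
\item[b)] With $\bar\mu_{t,k}\eqdef n^{-1}\sum_{i=1}^n\mu_{t,k,i}$, almost surely,
\[
\|\bar\mu_{t,k}\|\le\frac{C_b}{m_{t,k}},\qquad
\frac1n\sum_{i=1}^n\sigma^2_{t,k,i}\le\frac{C_v}{M_{t,k}},\qquad
\frac1n\sum_{i=1}^n\|\mu_{t,k,i}-\bar\mu_{t,k}\|^2\le\frac{C_{vb}^2}{\bar M_{t,k}^2}.
\]
\end{enumerate}
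\end{assumption}
Item a) spells out the conditioning as it is used in the original proof. Appendix~\ref{app:A4} shows that the original theorem needs this reading.

\begin{theorem}\label{theo:main}
Assume A\ref{A:g} to A\ref{A:err}. Set $F\eqdef W+g$, $F_\star\eqdef\inf_\Sset F$ and
\begin{align*}
\Lambda_{t,k+1}&\eqdef\frac{\gamma_{t,k}L_{\dot W}}{v_{\min}}
+\gamma_{t,k}^2L^2\,\frac{2v_{\max}\kin_t}{v_{\min}\bb}\Big(1+\frac{2C_{vb}}{\sqrt\bb\,\bar M_{t,k+1}}\Big),&&k\in[\kin_t],\\
\mathcal U_{t,k}&\eqdef\frac{2C_b}{m_{t,k}}+\frac{C_b^2}{m_{t,k}^2}+\frac{C_v}{\bb M_{t,k}}
+\frac{2C_{vb}}{\sqrt\bb\,\bar M_{t,k}}+\frac{C_{vb}^2}{\bb\bar M_{t,k}^2},&&k\in[\kin_t]^\star.
\end{align*}
Suppose that for all $t\in[\kout]^\star$ and $k\in[\kin_t]^\star$,
\begin{equation}\label{eq:steps}
\gamma_{t,k}\Big(1+\frac{2C_b}{m_{t,k}}\Big)\le\gamma_{t,k-1},\qquad\Lambda_{t,k}\le1.
\end{equation}
Then
\begin{multline}\label{eq:main}
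\sum_{t=1}^{\kout}\sum_{k=1}^{\kin_t}\frac{\gamma_{t,k}}2\,\E\big[\Delta^\star_{t,k}+\mathcal D^\star_{t,k}\big]
\le\E\big[F(\hatS_{1,0})\big]-F_\star\\
+v_{\max}\sum_{t=1}^{\kout}\gamma_{t,0}\,\kin_t\,\E\big[\|\mathcal E_t\|^2\big]
+v_{\max}\sum_{t=1}^{\kout}\sum_{k=1}^{\kin_t}(\kin_t-k+1)\,\gamma_{t,k}\,\mathcal U_{t,k}.
\end{multline}
\end{theorem}
Sections~\ref{sec:notations} to~\ref{sec:proofmain} contain the proof.

\bigskip

\noindent{\bf The original statement.} Theorem~4.1 of \citet{FM23} assumes \eqref{eq:steps} with $\Lambda_{t,k}\in(0,1/2)$ in place of $\Lambda_{t,k}\le1$. It concludes \eqref{eq:main} with the smaller weights $\gamma_{t,k}(1/2-\Lambda_{t,k+1})$ in place of $\gamma_{t,k}/2$. Since both criteria are non-negative, it follows at once from Theorem~\ref{theo:main}.

\bigskip

\noindent{\bf Constant step sizes.} When $C_b>0$, condition \eqref{eq:steps} excludes a constant step size. The next result, proved in Section~\ref{sec:proofconstant}, covers that case.

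\begin{proposition}\label{prop:constant}
Assume A\ref{A:g} to A\ref{A:err}. Let $\gamma_{t,k}=\gamma$ for all $t,k$, where
\[
\frac{\gamma L_{\dot W}}{v_{\min}}+\gamma^2L^2\,\frac{8v_{\max}\kin_t}{v_{\min}\bb}\le1\qquad\text{for all }t\in[\kout]^\star.
\]
Then \eqref{eq:main} holds with $\|\mathcal E_t\|^2$ replaced by $2\|\mathcal E_t\|^2$, and $\mathcal U_{t,k}$ replaced by
\[
\mathcal U'_{t,k}\eqdef4(\kin_t-k+1)\frac{C_b^2}{m_{t,k}^2}+\frac{2C_v}{\bb M_{t,k}}+\frac{4C_{vb}^2}{\bb\bar M_{t,k}^2}.
\]
\end{proposition}
For example, let $C_b>0$, $\kin_t=\bb=\lceil\sqrt n\rceil$ and $m_{t,k}=M_{t,k}=\bar M_{t,k}=m\ge1$. After division by the sum of the step sizes, the last term of \eqref{eq:main} is of order $\sqrt n/m$ in Theorem~\ref{theo:main}, and is $O(n/m^2+1/m)$ in Proposition~\ref{prop:constant}.

\section{Proof of Section~\ref{sec:theory}}\label{sec:proof}
\subsection{Notations}\label{sec:notations}
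We assume $F_\star>-\infty$, since otherwise there is nothing to prove. Fix an outer loop $t$ and drop it from the indices. Write $K\eqdef\kin_t$, $s_k\eqdef\hatS_{t,k}$ and, for $k\in[K]$,
\[
e_k\eqdef\Smem_k-\h(s_{k-1}),\qquad r_k\eqdef\frac L{\sqrt\bb}\,\|s_k-s_{k-1}\|.
\]
Since $s_{-1}=s_0$, we have $e_0=\mathcal E_t$ and $r_0=0$. For $k\ge1$, set
\[
\beta_k\eqdef\frac{C_b}{m_k},\qquad c_k\eqdef\frac{C_{vb}}{\sqrt\bb\,\bar M_k},\qquad\nu_k\eqdef\frac{C_v}{\bb M_k},
\]
so that $\mathcal U_k=2\beta_k+\beta_k^2+2c_k+c_k^2+\nu_k$.

\subsection{The error of the variables $\Smem_{t,k}$}
\begin{lemma}\label{lem:error}
Assume A\ref{A:g}, A\ref{A:lip} and A\ref{A:err}. For $k\in[K]^\star$,
\[
\E\big[\|e_k\|^2\,\big|\,\F_{k-1}\big]\le(\|e_{k-1}\|+\beta_k)^2+(r_{k-1}+c_k)^2+\nu_k.
\]
\end{lemma}
\begin{proof}
All expectations in this proof are conditional on $\F_{k-1}$. Let $d_i\eqdef\h_i(s_{k-1})-\h_i(s_{k-2})$ and $\bar d\eqdef n^{-1}\sum_id_i$. The update of $\Smem_k$ reads
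\[
e_k=e_{k-1}+\bar\mu_k+\frac1\bb\sum_{j=1}^\bb X_j,\qquad X_j\eqdef\delta_{k,j}-\bar d-\bar\mu_k.
\]
Given the batch, the $X_j$'s are independent, with variances $\sigma^2_{k,I_j}$ and means $z_{I_j}$, where
\[
z_i\eqdef(d_i-\bar d)+(\mu_{k,i}-\bar\mu_k),\qquad\sum_{i=1}^nz_i=0.
\]
Each $I_j$ is uniform, so $\E[X_j]=0$. For $j\ne l$, we have $\E[\langle X_j,X_l\rangle]=\E[\langle z_{I_j},z_{I_l}\rangle]$. This equals $0$ with replacement and $-\sum_i\|z_i\|^2/(n(n-1))\le0$ without replacement. Therefore
\[
\E\big[\|e_k\|^2\big]\le\|e_{k-1}+\bar\mu_k\|^2+\frac1{\bb n}\sum_{i=1}^n\|z_i\|^2+\frac1{\bb n}\sum_{i=1}^n\sigma^2_{k,i}.
\]
By A\ref{A:err}, the first term is at most $(\|e_{k-1}\|+\beta_k)^2$ and the third is at most $\nu_k$. The second is at most $(r_{k-1}+c_k)^2$ by the Minkowski inequality, because A\ref{A:lip} and A\ref{A:err} give
\[
\frac1{\bb n}\sum_{i=1}^n\|d_i-\bar d\|^2\le\frac1{\bb n}\sum_{i=1}^n\|d_i\|^2\le r_{k-1}^2,\qquad
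\frac1{\bb n}\sum_{i=1}^n\|\mu_{k,i}-\bar\mu_k\|^2\le c_k^2.\qedhere
\]
\end{proof}

\subsection{A descent inequality for $W+g$}
\begin{lemma}\label{lem:descent}
Assume A\ref{A:g} and A\ref{A:W}. For $k\in[K]^\star$,
\[
F(s_k)+\frac{\gamma_k}2(\Delta^\star_k+\mathcal D^\star_k)
+\Big(\frac{v_{\min}}{2\gamma_k}-\frac{L_{\dot W}}2\Big)\|s_k-s_{k-1}\|^2
\le F(s_{k-1})+v_{\max}\gamma_k\|e_k\|^2.
\]
\end{lemma}
\begin{proof}
Write $s,s',p,e,\gamma,B$ for $s_{k-1},s_k,p_k,e_k,\gamma_k,\B(s_{k-1})$, and let
\[
Q(x)\eqdef W(s)+\langle\nabla W(s),x-s\rangle+g(x)+\frac1{2\gamma}\|x-s\|_B^2.
\]
Since $\nabla W(s)=-B\h(s)$, expanding the square in the definition of $\prox^B_{\gamma g}$ shows that $p$ minimizes $Q$ and that $s'$ minimizes $Q-\langle e,\cdot\rangle_B$. Both functions are $\gamma^{-1}$-strongly convex for $\|\cdot\|_B$, so each exceeds its minimum by at least $(2\gamma)^{-1}$ times the squared distance to its minimizer. In particular,
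\begin{align*}
Q(p)+\tfrac\gamma2\Delta^\star_k&\le Q(s),\\
Q(p)+\tfrac\gamma2\mathcal D^\star_k&\le Q(s'),\\
Q(s')+\tfrac\gamma2\mathcal D^\star_k&\le Q(p)+\langle e,s'-p\rangle_B.
\end{align*}
Add the first two lines to twice the third, and use $2\langle e,s'-p\rangle_B\le\gamma\|e\|_B^2+\gamma\mathcal D^\star_k$. This gives
\[
Q(s')+\tfrac\gamma2(\Delta^\star_k+\mathcal D^\star_k)\le Q(s)+\gamma\|e\|_B^2\le F(s)+v_{\max}\gamma\|e\|^2.
\]
Finally, $\nabla W$ is $L_{\dot W}$-Lipschitz on the segment $[s,s']\subseteq\Sset$, so Taylor's inequality yields
\[
Q(s')\ge F(s')-\frac{L_{\dot W}}2\|s'-s\|^2+\frac{v_{\min}}{2\gamma}\|s'-s\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}\label{sec:proofmain}
For $k\in[K]$, define the non-negative variables
\[
R_k\eqdef\|e_k\|^2+(1+2c_{k+1})\,r_k^2,\qquad
V_k\eqdef F(s_k)-F_\star+v_{\max}(K-k)\,\gamma_kR_k.
\]
Let $k\in[K]^\star$. Since $\gamma_k\le\gamma_{k-1}$ and $\bar M_{k+1}\ge\bar M_k$, we have $\Lambda_{k+1}\le\Lambda_k\le1$. Multiplied by $v_{\min}/(2\gamma_k)$, the inequality $\Lambda_{k+1}\le1$ reads
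\[
v_{\max}K\gamma_k(1+2c_{k+1})\frac{L^2}\bb\le\frac{v_{\min}}{2\gamma_k}-\frac{L_{\dot W}}2.
\]
Thus the term in $r_k^2$ of $V_k$ is at most the term in $\|s_k-s_{k-1}\|^2$ of Lemma~\ref{lem:descent}. Adding $v_{\max}(K-k)\gamma_k\|e_k\|^2-F_\star$ to both sides of that lemma, we obtain
\begin{equation}\label{eq:descent2}
V_k+\frac{\gamma_k}2(\Delta^\star_k+\mathcal D^\star_k)\le F(s_{k-1})-F_\star+v_{\max}(K-k+1)\,\gamma_k\|e_k\|^2.
\end{equation}
For $a,x\ge0$, we have $(x+a)^2\le(1+2a)x^2+2a+a^2$, because $x\le1+x^2$. Hence the bound in Lemma~\ref{lem:error} is at most $(1+2\beta_k)R_{k-1}+\mathcal U_k$, and \eqref{eq:steps} gives
\begin{equation}\label{eq:error2}
\gamma_k\,\E\big[\|e_k\|^2\big]\le\gamma_{k-1}\,\E[R_{k-1}]+\gamma_k\,\mathcal U_k.
\end{equation}
Take expectations in \eqref{eq:descent2} and insert \eqref{eq:error2}:
\begin{equation}\label{eq:lyap}
\E[V_k]+\frac{\gamma_k}2\,\E[\Delta^\star_k+\mathcal D^\star_k]\le\E[V_{k-1}]+v_{\max}(K-k+1)\,\gamma_k\,\mathcal U_k.
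\end{equation}
At the two ends of the inner loop,
\[
V_0=F(\hatS_{t,0})-F_\star+v_{\max}K\gamma_0\|\mathcal E_t\|^2,\qquad V_K=F(\hatS_{t+1,0})-F_\star\ge0.
\]
Chaining \eqref{eq:lyap} over $k\in[K]^\star$, and then over $t\in[\kout]^\star$, gives \eqref{eq:main}. All terms of \eqref{eq:lyap} lie in $[0,+\infty]$ and chaining involves no subtraction, so no integrability condition is needed.\qed

\subsection{Proof of Proposition~\ref{prop:constant}}\label{sec:proofconstant}
Use instead $V_k\eqdef F(s_k)-F_\star+2v_{\max}(K-k)\gamma\,(\|e_k\|^2+2r_k^2)$. Let $k\in[K]^\star$ and $\ell\eqdef K-k+1$. The condition on $\gamma$ reads $4v_{\max}K\gamma L^2/\bb\le v_{\min}/(2\gamma)-L_{\dot W}/2$, so Lemma~\ref{lem:descent} gives
\[
V_k+\frac\gamma2(\Delta^\star_k+\mathcal D^\star_k)\le F(s_{k-1})-F_\star+v_{\max}\gamma\,(2\ell-1)\|e_k\|^2.
\]
By Young's inequality, $(2\ell-1)(x+a)^2$ is at most $2\ell x^2+4\ell^2a^2$, and also at most $4\ell(x^2+a^2)$. Apply these two bounds to the first and the second square of Lemma~\ref{lem:error} respectively:
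\[
(2\ell-1)\,\E\big[\|e_k\|^2\big]\le2\ell\,\E\big[\|e_{k-1}\|^2+2r_{k-1}^2\big]+\ell\,\mathcal U'_k.
\]
Hence \eqref{eq:lyap} holds with $\mathcal U'_k$ in place of $\mathcal U_k$. We conclude as before, now with $V_0=F(\hatS_{t,0})-F_\star+2v_{\max}K\gamma\|\mathcal E_t\|^2$.\qed

\appendix
\section{The conditioning in A\ref{A:err}}\label{app:A4}
\citet{FM23} first define the bias and the variance given the batch and the last two iterates (their Section~4). In the proof, they condition on the batch and the whole past (their Section~7.1), and they average over the batch with $\mu_{t,k,i}$ and $\sigma^2_{t,k,i}$ held fixed (their Lemma~7.2). Item a) of A\ref{A:err} records these two conventions. Both hold whenever each $\delta_{t,k,j}$ is computed from $I_j$, the last two iterates and fresh random numbers, as in their Monte Carlo setting.

The following examples show that the original bound fails if either convention is dropped. In both, take $\kout=1$, $G_i=0$, $W=0$, $L_i=L_{\dot W}=1$, $s_0=\Smem_0=0$ and $\bb=m_k=M_k=\bar M_k=1$. Both have $C_b=0$, so we may use a constant step size $\gamma$ small enough that $\Lambda_k\le1/4$. The original bound would then imply
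\begin{equation}\label{eq:test}
\sum_{k=1}^K\E[\mathcal D^\star_k]\le2v_{\max}K(K+1)\,\mathcal U_1.
\end{equation}

\noindent{\bf A bias that depends on the batch.} Let $q=1$, $n=2$, $g=0$ and $\B=1$. Give the error $+1$ to the sampled example and $-1$ to the other one. Then item b) holds with $C_b=C_v=0$ and $C_{vb}=1$. However, $\Smem_k=k$ and $\mathcal D^\star_k=k^2$, which contradicts \eqref{eq:test} for large $K$.

\bigskip

\noindent{\bf Conditioning on two iterates only.} Let $q=2$, $n=1$ and $K=2N$, and let $g$ be the $\{0,+\infty\}$-valued indicator of $\R\times\{0\}$. Let $\B(0)$ be the identity, and $\B(s)=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ for $s\ne0$. Draw one uniform random sign $Z$, and set
\[
\delta_{k,1}=(0,Z)\ \text{ for }k<N,\qquad\delta_{N,1}=(Z,Z),\qquad\delta_{k,1}=0\ \text{ for }k>N.
\]
Then $s_k=0$ for $k<N$. So every error is centered given the last two iterates, and item b) holds for this conditioning with $C_b=C_{vb}=0$ and $C_v=2$. However, $s_N=(\gamma Z,0)$, and $s_k-s_{k-1}=\gamma Z\,(1+N/2,\,0)$ for $k>N$. Thus $\sum_k\mathcal D^\star_k\ge N^3/2$, which contradicts \eqref{eq:test} for large $N$.

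\end{document}
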